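\documentclass{article}
\usepackage{amsmath,amssymb}

\def\bx{{\mathbf x}}
\def\by{{\mathbf y}}
\def\ba{{\mathbf a}}
\def\bc{{\mathbf c}}
\def\bd{{\mathbf d}}
\def\br{{\mathbf r}}
\def\bs{{\mathbf s}}
\def\bv{{\mathbf v}}
\def\sign{\operatorname{sign}}
\newcommand{\rR}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newtheorem{proposition}{Proposition}

\title{Convergence of iterative log thresholding\\ by counting fixed points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Iterative log thresholding (ILT) is a method of Malioutov and Aravkin for least squares with a logarithmic sparsity penalty. Their main theorem asserts that it decreases the objective and converges to a fixed point, which is a local minimum when the active columns have singular values above $\frac12$. We show that this statement is false as printed, and give a short proof of a corrected one. For every matrix of norm less than one and every starting point, the whole ILT sequence converges, and it decreases an explicit modification of the objective. When the exact proximal step is used instead, all three original assertions hold, with the same constant $\frac12$. The proof needs only calculus and linear algebra: a dimension count shows that there are at most $5^N$ fixed points in $\rR^N$, and this replaces the Kurdyka--\L ojasiewicz inequality.
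\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $A$ be an $M\times N$ matrix with columns $\ba_i$, and let $\by\in\rR^M$. One way to look for a sparse $\bx$ with $A\bx\approx\by$ is to minimize
\begin{equation}
\label{eqn:f}
f(\bx)=\|\by-A\bx\|^2+\lambda\sum_i\log(\delta+|x_i|),
\end{equation}
where $\lambda>0$ and $\delta>0$ is small. This objective underlies reweighted $\ell_1$ methods \cite{fazel,cwb}. The ILT algorithm of Malioutov and Aravkin \cite{ma} alternates a gradient step on the residual with a closed-form thresholding step. Under the assumption $\|A\|_2<1$, their Proposition~1 makes three claims:
\begin{enumerate}
\item[(A)] $f$ decreases monotonically along the iterates;
\item[(B)] the iterates converge to a fixed point;
\item[(C)] such a point is a local minimum of $f$ if the columns of $A$ on its support have least singular value greater than $\frac12$.
\end{enumerate}

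These claims cannot be proved as they stand. A single two-dimensional example refutes (A) and (C) for arbitrarily small $\delta$. Claim (B) is true provided that both one-sided values of the thresholding function are admitted at its jump, and false otherwise. The argument given for it in \cite{ma} shows at most that the steps are square summable, which does not imply convergence.

In this paper we prove (B) in this sense, with no further assumption on $A$, $\by$ or the starting point, together with corrected forms of (A) and (C). The same proof gives (A), (B) and (C) in full once the thresholding step is replaced by the exact proximal step. The main ingredient is a count of the stationary points of $f$, valid even when the active columns are dependent or the points are degenerate. A bounded sequence with vanishing steps and finitely many cluster points converges, so no local analysis of the iteration is needed.

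We know of no earlier complete proof for ILT itself, but one can be assembled from related work. Monotone thresholding rules are proximal maps of suitable penalties \cite{antoniadis,she,wc,yukawa}, and convergence of proximal iterations follows from the Kurdyka--\L ojasiewicz theory of \cite{abs}. For rules with a jump, Zeng, Lin and Xu \cite{zlx} identify the support, verify a relative error bound, and then apply that theory. At degenerate points this route rests on \L ojasiewicz's inequality for analytic functions. It also yields finite length of the trajectory, which we do not claim. Closest to ours in outline is the treatment of $p$-shrinkage by Woodworth and Chartrand \cite{wc}, which excludes a continuum of cluster points by a local expansion. The exact proximal map of the log penalty is computed in \cite{pst}, where it is also observed that its threshold is not the one used by ILT. See \cite{zhou} for another study of log-sum thresholding.

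Several of our steps are standard. The descent inequality is the surrogate argument of \cite{ddd,bd}, the cluster point argument is Ostrowski's \cite{ostrowski}, and the test for local minima is as in \cite{ma} and \cite[Theorem~2]{zlx}. Bounding the number of solutions by a spanning set of monomials is a classical device \cite[Ch.~5]{clo}, akin to the reduction of multiparameter eigenvalue problems in \cite{atkinson}. Similar equations with the opposite sign of the logarithm occur in matrix scaling \cite{oleary}, where there is one solution per orthant. We have not found the count for (\ref{eqn:f}) in the literature. None of these works is used in the proofs below.

\section{Thresholding as proximal splitting}
\label{S:prox}

Let $\varphi:(0,\infty)\to\rR$ be increasing and unbounded above, and put
\[
f_\varphi(\bx)=\|\by-A\bx\|^2+\lambda\sum_i\varphi(\delta+|x_i|),
\qquad \bs(\bx)=A^T(\by-A\bx).
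\]
A {\em rule} for $\varphi$ is a closed set $\cG\subset\rR^2$ of input--output pairs such that
\begin{equation}
\label{eqn:prox}
(t,z)\in\cG\quad\Longrightarrow\quad
z\ \text{ minimizes }\ (z-t)^2+\lambda\varphi(\delta+|z|)\ \text{ over }\rR .
\end{equation}
A {\em run} of the rule is a sequence with
\begin{equation}
\label{eqn:run}
\big(x_i^n+s_i(\bx^n),\ x_i^{n+1}\big)\in\cG\qquad\text{for all } i,n,
\end{equation}
and a {\em fixed point} is a vector whose constant sequence is a run.

Every run is a descent sequence for $f_\varphi$. To see this, write $\bd=\bx^{n+1}-\bx^n$ and $\bs=\bs(\bx^n)$. Comparing $x_i^{n+1}$ with $x_i^n$ in (\ref{eqn:prox}) and summing over $i$ shows that the penalty changes by at most $\|\bs\|^2-\|\bd-\bs\|^2=2\bs^T\bd-\|\bd\|^2$. The squared residual changes by exactly $\|A\bd\|^2-2\bs^T\bd$. Adding the two,
\begin{equation}
\label{eqn:descent}
f_\varphi(\bx^{n+1})\le f_\varphi(\bx^n)-(1-\|A\|_2^2)\,\|\bx^{n+1}-\bx^n\|^2 .
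\end{equation}

\section{Log-thresholding}
\label{S:log}

Set
\[
\tau=\sqrt{\lambda/2},\qquad x_0=2\tau-\delta,\qquad
w(z)=\frac{\tau^2\sign(z)}{\delta+|z|}\quad(z\ne0).
\]
We take ``$\delta$ is small'' to mean $0<\delta<\tau$; Example~3 shows that such a restriction is needed. The thresholding function of \cite{ma} is $\cL_\lambda(t)=0$ for $|t|\le x_0$, and
\[
\cL_\lambda(t)=\tfrac12\sign(t)\Big(|t|-\delta+\sqrt{(|t|+\delta)^2-4\tau^2}\Big)
\quad\text{for }|t|>x_0 .
\]
ILT applies it to each entry: $\bx^{n+1}=\cL_\lambda(\bx^n+\bs(\bx^n))$.

For $|t|>x_0$, the number $u=\delta+|\cL_\lambda(t)|$ is the root greater than $\tau$ of $u+\tau^2/u=|t|+\delta$. The closure of the graph of $\cL_\lambda$ is therefore
\begin{equation}
\label{eqn:graph}
\cG_{\rm ILT}=\{(t,0):|t|\le x_0\}\ \cup\ \{(z+w(z),z):|z|\ge\tau-\delta\}.
\end{equation}
Taking the closure adds only the two points $\pm(x_0,\tau-\delta)$ at the jumps. So a fixed point of $\cG_{\rm ILT}$ is a fixed point of the single-valued iteration unless it has an entry of magnitude exactly $\tau-\delta$.

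The output $\cL_\lambda(t)$ need not be a global minimizer of
\[
g_t(z)=(z-t)^2+\lambda\log(\delta+|z|).
\]
It becomes one if we replace the logarithm, below $\tau$, by its quadratic Taylor polynomial at $\tau$:
\[
\ell(u)=\begin{cases}
\log u, & u\ge\tau,\\[2pt]
\log\tau+\dfrac{u-\tau}{\tau}-\dfrac{(u-\tau)^2}{2\tau^2}, & 0<u<\tau .
\end{cases}
\]
Indeed, the even function $\psi(z)=z^2/2+\tau^2\ell(\delta+|z|)$ has derivative $x_0>0$ on $(0,\tau-\delta]$, and increasing derivative $z+w(z)$ on $[\tau-\delta,\infty)$. Hence $\psi$ is convex, and (\ref{eqn:graph}) gives $t\in\partial\psi(z)$ for all $(t,z)\in\cG_{\rm ILT}$. This is (\ref{eqn:prox}) with $\varphi=\ell$, so $\cG_{\rm ILT}$ is a rule for $\ell$.

We also consider the {\em exact} rule for $\varphi=\log$,
\[
\cG_{\rm ex}=\{(t,z): z\text{ is a global minimizer of }g_t\},
\]
which is closed by continuity. It is given by the same formula as $\cL_\lambda$, with a higher threshold \cite[Proposition~2]{pst}. For both rules, every pair $(t,z)$ satisfies
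\begin{equation}
\label{eqn:pairs}
\begin{cases}
t=z+w(z)\ \text{ and }\ |z|\ge\tau-\delta, & \text{if } z\ne0,\\
|t|<\tau^2/\delta, & \text{if } z=0 .
\end{cases}
\end{equation}
For $\cG_{\rm ILT}$ this follows from (\ref{eqn:graph}) and $\tau^2/\delta-x_0=(\tau-\delta)^2/\delta>0$. For $\cG_{\rm ex}$ the first line says that $g_t'(z)=0$ and $g_t''(z)\ge0$. The second holds because $t\ge\tau^2/\delta$ gives $g_t'(0+)\le0$ and $g_t''(0+)<0$, and symmetrically for negative $t$.

\subsection{Convergence of the two iterations}

Write $A_S$ for the columns of $A$ indexed by $S$, and $\sigma_{\min}(A_S)$ for the minimum of $\|A_S\bv\|$ over unit vectors $\bv$. Conditions on $A_S$ are vacuous when $S$ is empty. Our first result concerns ILT exactly as defined in \cite{ma}.

\begin{proposition}
\label{P:ilt}
Let $\|A\|_2<1$ and $0<\delta<\tau$, and start ILT anywhere.
\begin{enumerate}
\item[(a)] The objective $f_\ell$ decreases at every step, as in (\ref{eqn:descent}). The same inequality holds for $f$ at every step $n\ge1$ that does not increase the number of nonzero entries, and this includes all large $n$.
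\item[(b)] The iterates converge to a fixed point of $\cG_{\rm ILT}$.
\item[(c)] A fixed point $\bar\bx$ with support $S$ is a strict local minimum of $f$ if
\[
\sigma_{\min}(A_S)>\frac{\tau}{\delta+|\bar x_i|}\quad\text{for all } i\in S .
\]
In particular, $\sigma_{\min}(A_S)>\frac12$ suffices if $|\bar x_i|\ge x_0$ for all $i\in S$.
\end{enumerate}
\end{proposition}

With the exact rule, no change to the conclusions is necessary.

\begin{proposition}
\label{P:exact}
Let $\|A\|_2<1$ and $0<\delta\le e^{-3}\tau$. Every run of $\cG_{\rm ex}$ decreases $f$ monotonically and converges to a fixed point. A fixed point with support $S$ is a strict local minimum of $f$ if $\sigma_{\min}(A_S)>\frac12$.
\end{proposition}

Both are proved in Section~\ref{S:convergence}, which does not depend on the examples that come next.

\section{Counterexamples}
\label{S:examples}

In this section $\lambda=2$, so $\tau=1$. The matrices are square and invertible, so we may specify $A^TA$ and $A^T\by$ freely. Appending a zero column makes each system underdetermined without affecting the conclusions.

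\medskip\noindent{\bf Example 1: (A) and (C) fail.}
Take any $\delta\le\frac1{10}$, put $z_*=\frac32-\delta$ and $b=\frac9{10}z_*+\frac23=\frac{121}{60}-\frac9{10}\delta$, and let
\[
A^TA=\frac1{10}\begin{pmatrix}6&3\\3&6\end{pmatrix},\qquad
A^T\by=\begin{pmatrix}b\\b\end{pmatrix},\qquad \bx^0=0 .
\]
The singular values $\sqrt{0.9}$ and $\sqrt{0.3}$ of $A$ lie in $(\frac12,1)$. The iterates are $(z_n,z_n)$ with $z_{n+1}=\cL_\lambda(z_n/10+b)$. Since $b>x_0$, this scalar map is continuous and increasing on $[0,z_*]$, and it fixes $z_*$. So $z_n$ increases to a fixed point $z$. Then $u=\delta+z>1$ solves $\frac9{10}u+\frac1u=\frac{121}{60}$, whose roots are $\frac32$ and $\frac{20}{27}$. The limit is thus $\bar\bx=(z_*,z_*)$. Now
\[
f(\bar\bx)-f(0)=4\log\frac{3}{2\delta}-\frac95z_*^2-\frac83z_*>4\log15-8.05>0,
\]
which refutes (A). The Hessian of $f$ at $\bar\bx$ is $2(A^TA-\frac49I)$, and it has the negative eigenvalue $2(\frac3{10}-\frac49)$. This refutes (C).

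No other constant below $1$ rescues (C). For a scalar $A=a\in(0,1)$, any $z$ with $1<\delta+z<1/a$ is a fixed point for a suitable $y$, and $f''(z)<0$.

Two steps in \cite{ma} account for these failures. The surrogate function is asserted to decrease when an entry moves to the local minimum of $g_t$, which can be false if the entry was zero. Also, nonzero entries are assumed to satisfy $\delta+|x_i|\ge2\tau$, whereas (\ref{eqn:graph}) gives only $\delta+|x_i|\ge\tau$.

\medskip\noindent{\bf Example 2: (B) needs both values at the jump.}
Take any $\delta<1$ and let
\[
A^TA=I-B,\qquad B^{-1}=\begin{pmatrix}3&1\\1&3\end{pmatrix},\qquad
\bar\bx=(1-\delta,\,2-\delta),
\]
so that $\|A\|_2^2=\frac34$. Choose $\by$ with $\bs(\bar\bx)=(1,\frac12)$. Then $\bar x_1+s_1(\bar\bx)=x_0$, so the single-valued iteration sends the first entry of $\bar\bx$ to zero. We construct ILT iterates that nevertheless converge to $\bar\bx$. Put
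\[
\Phi(\bv)=B^{-1}\Big(\frac{v_1^2}{1+v_1},\ \ v_2-\frac{v_2}{2(2+v_2)}\Big)^T .
\]
By (\ref{eqn:graph}), one ILT step takes $\bar\bx+\Phi(\bv)$ to $\bar\bx+\bv$ whenever $v_1,v_2>0$. The map $\Phi$ preserves the cone $K=\{0\le v_1\le3v_2\}$ and satisfies $\Phi(\bv)_2\ge2v_2$ there. It fixes $0$ and sends the rest of $K$ to vectors with positive entries.

By the intermediate value theorem, for each $m$ there is an $r>0$ with $\Phi^m(0,r)_2=1$. Reading this orbit backwards gives $\bv^0,\dots,\bv^m\in K$ with
\[
v^0_2=1,\qquad \bv^n=\Phi(\bv^{n+1}),\qquad v_2^n\le2^{-n}.
\]
A diagonal subsequence as $m\to\infty$ gives an infinite sequence in $K$ with the same properties. No term is zero, because $\bv^0\ne0$, and so all entries are positive. Hence $\bar\bx+\bv^n$ is an ILT sequence tending to $\bar\bx$.

\medskip\noindent{\bf Example 3: large $\delta$.}
For $\delta=\frac32$, a scalar $A$ with $A^2=\frac12$, and $Ay=\frac{11}{20}$, the formula for $\cL_\lambda$ produces the cycle $0,-\frac14,0,-\frac14,\dots$.

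\section{Convergence of ILT}
\label{S:convergence}

Let $\cG$ be either $\cG_{\rm ILT}$ or $\cG_{\rm ex}$. By (\ref{eqn:pairs}), each fixed point satisfies
\begin{equation}
\label{eqn:stat}
s_i(\bx)=w(x_i)\quad\text{whenever } x_i\ne0 .
\end{equation}
We begin by counting the solutions of these equations.

\begin{proposition}
\label{P:count}
For any $A$ and $\by$, at most $5^N$ vectors satisfy (\ref{eqn:stat}).
\end{proposition}

\noindent{\it Proof:}
Fix a support $S$ and signs $\epsilon_i=\pm1$ for $i\in S$, and let $X$ be the set of solutions with this support and these signs. Regard $x_i$, $\br=\by-A\bx$ and $s_i=\ba_i^T\br$ as functions on $X$. Equation (\ref{eqn:stat}) reads
\begin{equation}
\label{eqn:quad}
x_is_i=\tau^2-\delta\epsilon_is_i\qquad(i\in S).
\end{equation}
Let $V$ be the linear span of the $2^{|S|}$ functions $s_T=\prod_{i\in T}s_i$, $T\subseteq S$, where $s_\emptyset=1$. We claim that
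\begin{equation}
\label{eqn:claim}
(\bc^T\br)\,s_T\in V\qquad\text{for all }T\subseteq S\text{ and }\bc\in\rR^M .
\end{equation}
If $\bc=\ba_i$ with $i\in S\setminus T$, the product is $s_{T\cup\{i\}}$. If $\bc$ is orthogonal to all these columns, then $\bc^T\br=\bc^T\by-\sum_{i\in T}(\bc^T\ba_i)x_i$, and (\ref{eqn:quad}) gives
\[
x_is_T=\tau^2s_{T\setminus\{i\}}-\delta\epsilon_is_T\in V\qquad(i\in T).
\]
Vectors of these two kinds span $\rR^M$, so (\ref{eqn:claim}) follows by linearity.

Taking $\bc=\ba_j$ shows that $V$ is closed under multiplication by each $s_j$, $j\in S$. It therefore contains every polynomial in these functions. By (\ref{eqn:quad}), $s_j$ is nonzero and determines $x_j$, so the $s_j$ separate the points of $X$. By polynomial interpolation, the functions in $V$ take arbitrary prescribed values on any finite subset of $X$. Hence $|X|\le\dim V\le2^{|S|}$. Summing over supports and signs gives at most $\sum_k\binom Nk2^k2^k=5^N$ solutions. $\square$

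\begin{proposition}
\label{P:conv}
If $\|A\|_2<1$, every run of $\cG$ converges to a fixed point.
\end{proposition}

\noindent{\it Proof:}
The objective $f_\varphi$ of the rule is bounded below and has bounded sublevel sets. So (\ref{eqn:descent}) shows that the run is bounded and that $\bx^{n+1}-\bx^n\to0$. As $\cG$ is closed, passing to the limit in (\ref{eqn:run}) shows that every cluster point is a fixed point. By Proposition~\ref{P:count}, there are finitely many of them.

Choose $\rho>0$ such that distinct cluster points are more than $3\rho$ apart. For all large $n$, the iterate $\bx^n$ is within $\rho$ of a cluster point, and $\|\bx^{n+1}-\bx^n\|<\rho$. That cluster point can then no longer change with $n$. So it is the only one, and the run converges to it. $\square$

\begin{proposition}
\label{P:min}
A fixed point $\bar\bx$ of $\cG$ with support $S$ is a strict local minimum of $f$ if the matrix
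\[
H=A_S^TA_S-\operatorname{diag}\Big(\frac{\tau^2}{(\delta+|\bar x_i|)^2}\Big)_{i\in S}
\]
is positive definite.
\end{proposition}

\noindent{\it Proof:}
Write $s_i=s_i(\bar\bx)$. For any perturbation $\eta$,
\[
f(\bar\bx+\eta)-f(\bar\bx)=\|A\eta\|^2+\sum_i\Big(2\tau^2\log\frac{\delta+|\bar x_i+\eta_i|}{\delta+|\bar x_i|}-2s_i\eta_i\Big).
\]
For $i\in S$ the linear terms cancel by (\ref{eqn:stat}), and the summand is $-\tau^2\eta_i^2/(\delta+|\bar x_i|)^2+O(|\eta_i|^3)$. For $i\notin S$ we have $|s_i|<\tau^2/\delta$ by (\ref{eqn:pairs}), so the summand is at least $\gamma|\eta_i|-O(\eta_i^2)$ for some $\gamma>0$. Finally, $\|A\eta\|^2\ge\|A_S\eta_S\|^2-O(\|\eta_S\|\,\|\eta_{S^c}\|)$. Together these give
\[
f(\bar\bx+\eta)-f(\bar\bx)\ \ge\ \eta_S^TH\eta_S-O(\|\eta_S\|^3)+\big(\gamma-O(\|\eta\|)\big)\|\eta_{S^c}\|_1,
\]
which is positive for small $\eta\ne0$. $\square$

\medskip\noindent{\it Proof of Proposition~\ref{P:ilt}:}
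Part (b) is Proposition~\ref{P:conv}. Part (c) follows from Proposition~\ref{P:min} and $\delta+x_0=2\tau$. For (a), the inequality for $f_\ell$ is (\ref{eqn:descent}). When $n\ge1$, each entry of $\bx^n$ is zero or has magnitude at least $\tau-\delta$, so
\[
f_\ell(\bx^n)=f(\bx^n)+\lambda\big(\ell(\delta)-\log\delta\big)\cdot\#\{i:x_i^n=0\}.
\]
Here $\ell(\delta)>\log\delta$ by Taylor's theorem, since $\delta<\tau$ and $\log'''>0$. The inequality thus passes to $f$ whenever the number of zeros does not drop. A change of support requires a step of length at least $\tau-\delta$, so by (b) it happens only finitely often. $\square$

\medskip\noindent{\it Proof of Proposition~\ref{P:exact}:}
Monotonicity is (\ref{eqn:descent}) with $\varphi=\log$, and convergence is Proposition~\ref{P:conv}. Let $(t,z)\in\cG_{\rm ex}$ with $z\ne0$. Substituting $t=z+w(z)$ in $g_t(z)\le g_t(0)$, and using $\delta+|z|\ge\tau$, we get
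\[
z^2\ \ge\ 2\tau^2\Big(\log\frac{\delta+|z|}{\delta}-\frac{|z|}{\delta+|z|}\Big)
\ \ge\ 2\tau^2\Big(\log\frac\tau\delta-1\Big)\ \ge\ 4\tau^2 .
\]
Every nonzero entry of a fixed point therefore has magnitude at least $2\tau$, and $H\succeq A_S^TA_S-\frac14I$. Proposition~\ref{P:min} completes the proof. $\square$

\end{document}
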